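# Line Flows under Adaptive Frequency Control with Predictions: a Sharp Convergence Test and an Equipartition Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive controllers that use load-prediction features can restore the frequency of a power network whose net load keeps changing. A restored frequency, however, does not tell us whether the line flows settle, or how the errors in the learned coefficients are shared among the buses.

This paper studies both questions for connected lossless nonlinear swing networks. We assume an exact load model, at least two nonconstant features, and an initial energy low enough to keep line angles below $\pi/2$. Let the features stay within $r(t)$ of a constant and move at speed at most $s(t)$, with $r,s$ positive and nonincreasing. We prove that angles and estimates converge for all such features if and only if $\int_0^\infty r\min(r,s)\,dt<\infty$. If the integral diverges, suitable features drive any equilibrium with nonzero energy toward a limit set shaped like any prescribed compact connected subset of a sphere, while the frequency deviation stays arbitrarily small. We also consider nondegenerate Markov features interpolated over long intervals $T$, with smooth base controllers and a start at equilibrium. There the error is equipartitioned up to $O(1/T)$, and its energy decays at the rate $\Lambda/T^2+O(T^{-3})$, where $\Lambda$ is an explicit trace.

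## I. Introduction

A frequency controller must bring the frequency back to its nominal value, but an operator also needs to know where the power flows afterwards. For decentralized integral control under constant load, the two questions have one answer. Each integrator acts as a spring on the local phase angle, and the network approaches the critical points of a fixed potential [2], [3]. Cui, Shi, Shi and Zhang [1] extended integral control to net loads that are unknown combinations of known time-varying features. Each bus adapts its coefficients from its own frequency, and the frequency deviations are proved to vanish locally. A later design for voltage control adds leakage to the adaptation law and studies input-to-state stability [4].

The guarantee in [1] concerns only the derivatives of the angles. Features such as temperature change much more slowly than the swing dynamics, so the network is always near an equilibrium. These equilibria form a continuum, and the frequency does not distinguish between them. We ask what a cycle of the features does to the operating point, and what many cycles do.

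The closest results in adaptive control concern convergence of estimates to their true values. Spectral conditions are given in [5], and weakened excitation is studied in [6], [7]. In particular, [7] gives the order of the worst decay rate of degenerate gradient flows, and an exact summability test for convergence to zero over a class of signals. These conditions and rates are expressed through eigenvalue bounds on excitation matrices. They do not decide whether an estimate that fails to learn still converges, and they do not give the rate for typical slow features.

We show that a small feature cycle rotates the coefficient errors in proportion to its area. The coefficient is an entry of the inverse of a grounded Laplacian, so it is positive for every pair of buses. Two results follow.

1. Theorem 1 is an exact test for convergence over all features with given amplitude and speed envelopes. When the test fails, every possible shape of limit set occurs. Corollary 1 identifies the worst-case region swept by the angles.
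2. Theorem 2 shows that slow nondegenerate Markov features spread the error evenly over the network. The learning rate is then an average of eigenvalues, rather than the smallest one.

Several underlying ideas come from elsewhere. Geometric phases in dissipative systems appear in [8], and motion generated by small cycles in [9]. That fast random rotation replaces a Lyapunov exponent by a normalized trace is due to [10]. It is also classical that a slowly turning regressor can drag an estimate with it. Here the rotation is produced by the controller of [1] and the transmission lines themselves, even by features that converge. To our knowledge, the two theorems are new.

## II. Model and Problem Formulation

### A. Notations

We write $|\cdot|$ for the Euclidean norm, $\mathbf e_\alpha$ for a coordinate vector, and $\mathbb S$ for the unit sphere in $\mathbb R^m$. For $v=(v_1,\dots,v_n)$ with $v_i\in\mathbb R^{m_i}$ and $m=\sum_i m_i$, let $[v]$ be the $m\times n$ block diagonal matrix with columns $v_i$ as blocks. Coordinate $\alpha$ belongs to bus $i(\alpha)$.

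Positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, may change from line to line. They may depend on the system, the initial state and a bound on the features, and in Section V on the law of the samples. They never depend on time or on the sampling interval $T$.

### B. Model

The network is connected, with $B_{ij}=B_{ji}>0$ on lines and $B_{ij}=0$ otherwise. With $\theta_{ij}=\theta_i-\theta_j$ and $M_i,D_i>0$, the closed loop of [1] is

$$
\begin{aligned}
\dot\theta_i&=\omega_i,\qquad \dot{\hat a}_i=\omega_iA_i\phi_i(t),\\
M_i\dot\omega_i&=p_i^*-g_i(\omega_i)-\phi_i(t)^\top(\hat a_i-a_i)-\sum_jB_{ij}\sin\theta_{ij}.
\end{aligned}\tag{1}
$$

Here $p_i^*+\phi_i^\top a_i$ is the net injection, $p_i^*=\sum_jB_{ij}\sin\theta_{ij}^*$, and $A_i\succ0$. Also $g_i(\omega_i)=D_i\omega_i+\hat u_i(\omega_i)$, where the base controller $\hat u_i$ is nondecreasing, locally Lipschitz and zero at the origin. As in [1], each feature vector contains a constant: $\phi_i=(1,\psi_i)$ with $\psi_i\in\mathbb R^{m_i}$. Features are bounded and Lipschitz. We assume $m\ge2$, and allow $m_i=0$ at some buses.

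The energy function of [1] is

$$
V=\tfrac12\omega^\top M\omega+W_{\rm p}(\theta)+\tfrac12\sum_i(\hat a_i-a_i)^\top A_i^{-1}(\hat a_i-a_i),
$$

where $W_{\rm p}(\theta)=\sum_{i<j}B_{ij}(\cos\theta^*_{ij}-\cos\theta_{ij})-p^{*\top}(\theta-\theta^*)$. Differentiation gives $\dot V=-\omega^\top g(\omega)$. We want to describe the behavior of $\theta$ and $\hat a$ as $t\to\infty$.

## III. Equilibria and Feature Cycles

This section removes the constant feature and parametrizes the equilibria. It then explains why slow features can move the network among them.

### A. Removing the constant feature

Factor $A_i=K_i^\top K_i$ with $K_i$ lower triangular and of positive diagonal. Set

$$
K_i\phi_i=(\sqrt{\gamma_i},\,\xi_i),\qquad K_i^{-\top}(\hat a_i-a_i)=(z_{i0},\,z_i).
$$

Then $\gamma_i>0$ is constant, and $\xi_i$ is an invertible affine function of $\psi_i$. We call $\xi\in\mathbb R^m$ the features and $z\in\mathbb R^m$ the coefficient error.

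Since $\dot z_{i0}=\sqrt{\gamma_i}\,\omega_i$, we have $z_{i0}=\sqrt{\gamma_i}(\theta_i-\theta_i^{\rm c})$, with $\theta^{\rm c}$ fixed by the initial state. This is the elimination used in [2], [3]. Define

$$
U_0(\theta)=W_{\rm p}(\theta)+\tfrac12\sum_i\gamma_i(\theta_i-\theta_i^{\rm c})^2,\qquad
\mathcal X=\{\theta:|\theta_{ij}|<\pi/2\text{ on all lines}\}.
$$

**Assumption 1.** $\theta^*,\theta(0)\in\mathcal X$ and $V(0)<\inf_{\partial\mathcal X}U_0$.

This holds for all initial states near $(\theta^*,0,a)$, which is the setting of [1]. It confines $\theta$ to the compact convex set $\mathcal C=\{\theta\in\mathcal X:U_0\le V(0)\}$.

Choose $\bar\delta<\pi/2$ larger than all line angles on $\mathcal C$. Outside $[-\bar\delta,\bar\delta]$, modify $-\cos$ smoothly so that its second derivative lies between positive constants. This makes $U_0$ strongly convex on $\mathbb R^n$. Its sublevel set at $V(0)$ is connected and hence still equals $\mathcal C$, so the trajectories are unchanged.

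Let $\theta^\circ$ minimize $U_0$, and put $x=\theta-\theta^\circ$ and $U(x)=U_0(\theta)-U_0(\theta^\circ)$. Then (1) becomes

$$
\dot x=\omega,\qquad M\dot\omega=-g(\omega)-\nabla U(x)-[\xi]^\top z,\qquad \dot z=[\xi]\omega. \tag{2}
$$

Its energy $E=\frac12\omega^\top M\omega+U(x)+\frac12|z|^2$ satisfies $\dot E=-\omega^\top g(\omega)$.

### B. Spheres of equilibria

For frozen $\xi$, the vector $w=z-[\xi]x$ is conserved. Let $X(\xi,w)$ be the minimizer and $G(\xi,w)$ the minimum value of

$$
F(x;\xi,w)=U(x)+\tfrac12|w+[\xi]x|^2 .
$$

Define

$$
Z=w+[\xi]X,\qquad N=\big(\nabla^2U(X)+[\xi]^\top[\xi]\big)^{-1}.
$$

The matrix $N^{-1}$ is a connected weighted Laplacian plus a positive diagonal. A positive definite irreducible matrix with nonpositive off-diagonal entries has an entrywise positive inverse [11]. Hence

$$
N_{ij}>0\quad\text{for all buses } i,j. \tag{3}
$$

The equilibria of (2) for frozen $\xi$ are exactly the states $(x,\omega,z)=(X,0,Z)$, and their energy is $G$. Differentiating $\nabla U(X)+[\xi]^\top Z=0$ and the definition of $G$ gives

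$$
dX=-N\big([d\xi]^\top Z+[\xi]^\top(dw+[d\xi]X)\big),\qquad dG=Z^\top(dw+[d\xi]X). \tag{4}
$$

The function $G(\xi,\cdot)$ is smooth and convex, with gradient $Z$. For bounded $\xi$, we have $G\asymp|w|^2\asymp|Z|^2$ and $Z^\top w\ge G$. Thus the equilibria of energy $\bar E>0$ form a set $\mathcal S(\xi,\bar E)$ that the *direction* $\Pi(w)=w/|w|$ maps diffeomorphically onto $\mathbb S$.

### C. Intuition on slow features

When the features move, (2) gives the exact identity $\dot w=-[\dot\xi]x$. If the network were always at equilibrium, this would become the *reduced equation*

$$
dw=-[d\xi]X(\xi,w). \tag{5}
$$

By (4), equation (5) conserves $G$. It does not return $w$ to its starting point after a closed loop of $\xi$. A small loop should therefore move the network along its sphere of equilibria at almost no energy cost. The next two sections make this precise for the full dynamics.

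## IV. Convergence of Angles and Estimates

### A. The convergence test

Fix $\xi^\circ\in\mathbb R^m$ and nonincreasing functions $r,s:[0,\infty)\to(0,\infty)$. Call a Lipschitz path *admissible* if $|\xi(t)-\xi^\circ|\le r(t)$ and $|\dot\xi(t)|\le s(t)$ almost everywhere. The test is

$$
\int_0^\infty r(t)\min\{r(t),s(t)\}\,dt<\infty. \tag{6}
$$

**Theorem 1.** *Suppose Assumption 1 holds.*

*(a) If (6) holds, then $\omega\to0$ and both $\theta$ and $\hat a$ converge, for every admissible path.*

*(b) Suppose (6) fails and the initial state belongs to $\mathcal S(\xi^\circ,E_0)$ with $E_0>0$. Let $0<\varepsilon<E_0$, and let $\mathcal K\subset\mathbb S$ be nonempty, compact and connected. Then there is an admissible path, starting at $\xi^\circ$ and converging to $\xi^\circ$, such that:*

- *$\sup_t|\omega(t)|\le\varepsilon$ and $\omega(t)\to0$;*
- *$E(t)\to E_\infty\in[E_0-\varepsilon,E_0]$;*
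- *the limit set of the trajectory is exactly the set of states in $\mathcal S(\xi^\circ,E_\infty)$ with direction in $\mathcal K$.*

For $r=(1+t)^{-a}$ and $s=(1+t)^{-b}$ with $a,b\ge0$, the test reads $a+\max(a,b)>1$. Thus even features that converge like $t^{-1/2}$ can keep the network wandering forever.

Part (b) realizes every possible shape. Indeed, whenever $\xi\to\xi^\circ$, Lemma 1 below shows that the limit set is a compact connected set of equilibria with one energy.

The proof uses two lemmas. The first bounds the distance from equilibrium, using a cross term as in [3].

**Lemma 1 (Tracking).** *Let $\bar\xi$ be a bounded Lipschitz reference path. Put*
$$
w=z-[\bar\xi]x,\qquad \zeta=x-X(\bar\xi,w),\qquad f=|\dot{\bar\xi}|+|\xi-\bar\xi|.
$$
*Then $E-G(\bar\xi,w)\asymp|\omega|^2+|\zeta|^2$. There are $\lambda>0$ and a function $L\asymp|\omega|^2+|\zeta|^2$ such that*

$$
\dot L\le-2\lambda L+Cf\sqrt{EL}. \tag{7}
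$$

*In particular,*

$$
|\omega(t)|+|\zeta(t)|\le C\sqrt{L(0)}\,e^{-\lambda t}+C\int_0^te^{-\lambda(t-\tau)}f(\tau)\,d\tau. \tag{8}
$$

*Proof.* Evaluate $F,G,X,Z,N$ at $(\bar\xi,w)$. Since $E=\frac12\omega^\top M\omega+F(x)$, the first claim follows from the two-sided bounds on the Hessian of $F$. In particular, $\omega,\zeta,z,Z$ are all $O(\sqrt E)$.

Put $v=\dot w+[\dot{\bar\xi}]X=[\xi-\bar\xi]\omega-[\dot{\bar\xi}]\zeta$. By (4),

$$
\dot G=Z^\top v,\qquad \dot X=-N\big([\dot{\bar\xi}]^\top Z+[\bar\xi]^\top v\big)=O(f\sqrt E). \tag{9}
$$

Let $L=E-G+\kappa\,\zeta^\top M\omega$. Using $M\dot\omega=-g-\nabla F(x)-[\xi-\bar\xi]^\top z$, we get

$$
\dot L=-\omega^\top g+\kappa\big(\omega^\top M\omega-\zeta^\top g-\zeta^\top\nabla F(x)\big)+O\big(f\sqrt E\,(|\omega|+|\zeta|)\big).
$$

Now $\omega^\top g\ge c|\omega|^2$, $|g|\le C|\omega|$ and $\zeta^\top\nabla F(x)\ge c|\zeta|^2$. For small $\kappa>0$, Young's inequality gives $L\asymp|\omega|^2+|\zeta|^2$ and (7). Comparison for $\sqrt L$ gives (8), because $E$ is bounded. ∎

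Unless stated otherwise, we take $\bar\xi=\xi$. For $\alpha\ne\beta$, the *$(\alpha,\beta)$-square* of side $\rho$ is the polygon that visits, in order,
$$
\xi^\circ,\quad \xi^\circ+\rho\mathbf e_\alpha,\quad \xi^\circ+\rho(\mathbf e_\alpha+\mathbf e_\beta),\quad \xi^\circ+\rho\mathbf e_\beta,\quad \xi^\circ .
$$

**Lemma 2 (Area law).** *If $\xi$ runs once around this square during $[t_0,t_1]$, with $\rho\le1$, then*

$$
w(t_1)-w(t_0)=\rho^2Y_{\alpha\beta}(w(t_0))+O\Big(\rho^3+\int_{t_0}^{t_1}|\dot\xi||\zeta|\,dt\Big), \tag{10}
$$

*where, with $N$ and $Z$ evaluated at $(\xi^\circ,w)$,*

$$
Y_{\alpha\beta}(w)=N_{i(\alpha)i(\beta)}\,(Z_\alpha\mathbf e_\beta-Z_\beta\mathbf e_\alpha).
$$

*The same formula without the integral holds for (5), also when $U$ is replaced by its quadratic part at $0$. For $w\ne0$, the vectors $Y_{\alpha\beta}(w)$ span $Z^\perp$.*

*Proof.* Let $\epsilon$ denote the integral in (10), and let bars mark values at $t_0$. We have $\dot w=-[\dot\xi](X+\zeta)$, so $(\xi,w)$ moves by $O(\rho)$. Integrating (9), with $v=-[\dot\xi]\zeta$, gives

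$$
X(t)=\bar X-\bar N[\xi(t)-\xi^\circ]^\top\bar Z+O(\rho^2+\epsilon).
$$

Since $\oint d\xi=0$,

$$
w(t_1)-w(t_0)=\oint[d\xi]\,\bar N[\xi-\xi^\circ]^\top\bar Z+O(\rho^3+\epsilon).
$$

Write $\xi-\xi^\circ=u_1\mathbf e_\alpha+u_2\mathbf e_\beta$. Then $\oint u_1du_2=-\oint u_2du_1=\rho^2$ and $\oint u_jdu_j=0$. Also $[\mathbf e_\beta]N[\mathbf e_\alpha]^\top Z=N_{i(\alpha)i(\beta)}Z_\alpha\mathbf e_\beta$. This proves (10).

For (5), take $\zeta=0$ in the same computation. Finally, the vectors $Z_\alpha\mathbf e_\beta-Z_\beta\mathbf e_\alpha$ span $Z^\perp$, and their coefficients are nonzero by (3). ∎

### B. Proof of the test

Put $h=\min(r,s)$.

*Proof of Theorem 1(a).* Apply (8) once with $\bar\xi=\xi$ and once with $\bar\xi=\xi^\circ$. Splitting the integrals at $t/2$ gives

$$
|\omega(t)|\le C\big(e^{-\lambda t/2}+h(t/2)\big).
$$

Since $h^2\le rh$ is integrable and monotone, $\omega\to0$.

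If $\inf r>0$, then $h$ and $\omega$ are integrable, so $x$ and $z$ converge by (2). Otherwise $r\to0$. The vector $w^\circ=z-[\xi^\circ]x$ satisfies $|\dot w^\circ|\le r|\omega|$, which is integrable because $r(t)\le r(t/2)$. So $w^\circ$ converges. By (8) with $\bar\xi=\xi^\circ$, we have $x-X(\xi^\circ,w^\circ)\to0$. Hence $x$ and $z$ converge, and so do $\theta$ and $\hat a$. ∎

*Proof of Theorem 1(b).* We fix a schedule of squares with infinite total area and summable errors, and then choose the plane of each square.

*Step 1: the schedule.* Replacing $r$ by $\min(r,1)$ preserves the divergence in (6), so assume $r\le1$. Define

$$
J(t)=1+\int_0^trh\,d\tau,\qquad \tilde r=rJ^{-1/3},\qquad \tilde s=hJ^{-2/3}.
$$

Both $\tilde r$ and $\tilde s$ decrease to zero. We have $\tilde r\tilde s=\dot J/J$, while $\tilde s^2$ and $\tilde r^2\tilde s$ are at most $\dot JJ^{-4/3}$. Therefore

$$
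\int\tilde r\tilde s=\infty,\qquad \int\tilde s^2<\infty,\qquad \int\tilde r^2\tilde s<\infty. \tag{11}
$$

Define $t_j$ by $\int_0^{t_j}\tilde s=j$, and let $n_j=\lceil1/\tilde r(t_{j+1})\rceil$. Divide $[t_j,t_{j+1}]$ into $n_j$ slots, on each of which $\int\tilde s=1/n_j$. In one slot, a path of speed $\tilde s$ runs once around a square of side

$$
\rho=\frac1{4n_j}\in\Big[\frac{\tilde r(t_{j+1})}8,\frac{\tilde r(t_{j+1})}4\Big].
$$

Such a path is admissible. The slots in $[t_j,t_{j+1}]$ contribute $\rho/4$ to $\sum\rho^2$ and $\rho^2/4$ to $\sum\rho^3$. Number all slots as $[\tau_k,\tau_{k+1}]$, with sides $\rho_k$. Monotonicity of $\tilde r$ and (11) give

$$
\sum_k\rho_k^2=\infty,\qquad\sum_k\rho_k^3<\infty.
$$

In each slot, the features will either run around one square or idle at $\xi^\circ$. They idle before a slot $k_0$. Whatever choices are made later, (8) gives, for $t\ge\tau_{k_0}$,

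$$
|\omega|+|\zeta|\le C\sigma(t),\qquad \sigma(t)=\int_{\tau_{k_0}}^te^{-\lambda(t-\tau)}\tilde s(\tau)\,d\tau .
$$

We have $\sigma(t)\to0$. Moreover, $\sup\sigma$ and $\int\sigma^2$ tend to zero as $k_0\to\infty$. Since $-\dot E\le C|\omega|^2$, a large $k_0$ ensures the first two conclusions of (b), together with $E_0/2\le G\le E_0$ at all times. By the Cauchy–Schwarz inequality, the numbers

$$
\delta_k=\rho_k^3+\int_{\tau_k}^{\tau_{k+1}}\tilde s\,\sigma\,dt,\qquad k\ge k_0,
$$

are summable. They do not depend on the choices.

*Step 2: steering.* The points $w_k=w(\tau_k)$ lie in the compact shell $\{E_0/2\le G(\xi^\circ,\cdot)\le E_0\}$. Let $q_k=\Pi(w_k)$ and $y_{\alpha\beta}(w)=\Pi'(w)Y_{\alpha\beta}(w)$. By Lemma 2, running the $(\alpha,\beta)$-square gives

$$
q_{k+1}=q_k+\rho_k^2\,y_{\alpha\beta}(w_k)+O(\delta_k).
$$

Because $Z^\top w>0$, the map $\Pi'(w)$ sends $Z^\perp$ onto the tangent space of $\mathbb S$. So the vectors $y_{\alpha\beta}=-y_{\beta\alpha}$ span that space. By compactness there is $c_0>0$ such that, at every point of the shell, each unit tangent vector $v$ has $v^\top y_{\alpha\beta}\ge c_0$ for some pair $(\alpha,\beta)$. Let $b=\sup|y_{\alpha\beta}|^2/c_0$, with the supremum over all pairs and the shell. For the chosen pair,

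$$
|bv-y_{\alpha\beta}|^2\le b^2-bc_0\le(b-c_0/2)^2 .
$$

Let $d$ be geodesic distance on $\mathbb S$, and let $\bar q$ be a target with $d(q_k,\bar q)>b\rho_k^2$. Take $v$ along a shortest geodesic from $q_k$ to $\bar q$, and run the corresponding square. The point at distance $b\rho_k^2$ along this geodesic is $q_k+b\rho_k^2v+O(\rho_k^4)$. Its distance from $q_{k+1}$ is therefore at most $(b-c_0/2)\rho_k^2+C\delta_k$. The triangle inequality gives

$$
d(q_{k+1},\bar q)\le d(q_k,\bar q)-\tfrac{c_0}2\rho_k^2+C\delta_k. \tag{12}
$$

Since $\sum\rho_k^2=\infty$ and $\sum\delta_k<\infty$, repeating this rule reaches $d(q_k,\bar q)\le b\rho_k^2$ in finitely many slots.

*Step 3: the limit set.* For each $l$, connectedness gives a closed finite chain in $\mathcal K$, based at a fixed point, that has steps at most $1/l$ and contains a $1/l$-net. Concatenating these chains gives a sequence $\bar q_j$ with cluster set $\mathcal K$ and $d(\bar q_{j-1},\bar q_j)\to0$.

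In stage $j$, apply Step 2 with target $\bar q_j$ until it stops, and then idle for one slot. Idling leaves $w$ unchanged. If $k'$ is the idle slot ending stage $j-1$, then throughout stage $j$, (12) gives

$$
d(q_k,\bar q_j)\le d(\bar q_{j-1},\bar q_j)+b\rho_{k'}^2+C\sum_{l\ge k'}\delta_l .
$$

The right side tends to zero as $j\to\infty$, so the cluster set of $(q_k)$ is $\mathcal K$. Within slot $k$, the vector $w$ moves by $O(\rho_k)$. Finally, $\xi\to\xi^\circ$, $\omega\to0$, $\zeta\to0$ and $G\to E_\infty$. This identifies the limit set. ∎

### C. The region swept by the angles

**Corollary 1.** *In the setting of Theorem 1(b), suppose $m>n$ and $\xi_i^\circ\ne0$ at every bus. Define*

$$
\mathcal R(\bar E)=\Big\{x:\ U(x)+\sum_i\frac{(\partial_iU(x))^2}{2|\xi_i^\circ|^2}\le\bar E\Big\}.
$$

*For any features converging to $\xi^\circ$, all limit points of $x$ lie in $\mathcal R(E_0)$. For the path in Theorem 1(b) with $\mathcal K=\mathbb S$, the limit set of $x$ is all of $\mathcal R(E_\infty)$, where $E_\infty\ge E_0-\varepsilon$. Along that path, no line flow converges.*

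*Proof.* An equilibrium satisfies $\xi_i^{\circ\top}z_i=-\partial_iU(x)$, so the least possible value of $|z_i|$ is $|\partial_iU|/|\xi_i^\circ|$. Some bus has $m_i\ge2$, and any surplus energy can be placed there in a component orthogonal to $\xi_i^\circ$. Thus $\mathcal R(\bar E)$ is the projection of $\mathcal S(\xi^\circ,\bar E)$ onto the angles.

The first two claims now follow from Lemma 1 and Theorem 1(b). The last holds because $\mathcal R(E_\infty)$ contains a neighborhood of $0$, and the sine is injective on $(-\pi/2,\pi/2)$. ∎

## V. Learning under Random Features

The features in Theorem 1(b) are chosen adversarially. This section shows that the same rotation governs random features, where it helps the network learn.

### A. Equipartition and the learning rate

**Assumption 2.**

1. Each base controller satisfies $\hat u_i(\omega_i)=\varphi_i\omega_i+O(\omega_i^2)$ near zero.
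2. The features interpolate linearly between samples $\xi(kT)=\xi^k$.
3. The samples form a Markov chain with an invariant probability $\mu$, whose support $\Omega\subset\mathbb R^m$ is compact and has nonempty interior. The transition density with respect to $\mu$ is continuous and positive on $\Omega\times\Omega$. The first sample $\xi^0\in\Omega$ is fixed.

Independent samples from $\mu$ are a special case. Put $\bar D=\operatorname{diag}(D_i+\varphi_i)$ and

$$
N_0(\xi)=\big(\nabla^2U(0)+[\xi]^\top[\xi]\big)^{-1},\qquad P(\xi)=I-[\xi]N_0(\xi)[\xi]^\top .
$$

The Woodbury identity gives $P=(I+[\xi]\nabla^2U(0)^{-1}[\xi]^\top)^{-1}\succ0$. Let $\mathbb E_\mu$ denote expectation over a stationary pair $(\xi,\xi')$ of consecutive samples, and let $\Delta=[\xi'-\xi]$. Define

$$
\Lambda=\frac2m\,\mathbb E_\mu\int_0^1\operatorname{tr}\big(\bar DN_0\Delta^\top P\Delta N_0\big)\,d\tau>0, \tag{13}
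$$

where $N_0$ and $P$ are evaluated at $\xi+\tau(\xi'-\xi)$.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold and the initial state belongs to $\mathcal S(\xi^0,E_0)$ with $E_0>0$. There are $T_0$ and $C$ such that, for each $T\ge T_0$, almost surely*

$$
\limsup_{t\to\infty}\Big|\frac{\log E(t)}t+\frac{\Lambda}{T^2}\Big|\le\frac C{T^3} \tag{14}
$$

*and*

$$
\limsup_{K\to\infty}\Big\|\frac1K\sum_{k<K}\frac{z(kT)z(kT)^\top}{2E(kT)}-\frac1m\int P\,d\mu\Big\|\le\frac CT. \tag{15}
$$

Near the origin, the energy of an equilibrium is $\frac12z^\top P^{-1}z$ to leading order. Thus (15) expresses that each of the $m$ directions carries the same share of energy, wherever the error started. The constant $\Lambda$ does not involve the inertias, and it depends on the initial state only through the operating point $\theta^\circ$.

### B. Proof of the equipartition law

With $U$ replaced by its quadratic part, the reduced equation (5) is

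$$
dw=[d\xi]N_0[\xi]^\top w. \tag{16}
$$

By (4), it conserves $w^\top Pw$. In the coordinates $P^{1/2}w$, its propagator along the segment from $\xi$ to $\xi+\tau(\xi'-\xi)$ is therefore an orthogonal matrix $R_\tau(\xi,\xi')$, continuous in its arguments. Put $R=R_1$ and

$$
Q(\xi,\xi')=2\int_0^1R_\tau^\top P^{1/2}\Delta N_0\bar DN_0\Delta^\top P^{1/2}R_\tau\,d\tau .
$$

Then $\Lambda=\frac1m\mathbb E_\mu\operatorname{tr}Q$.

Let $G_k$ be the value of $G$ at time $kT$, and let $y_k$ be the unit vector along $P(\xi^k)^{1/2}w(kT)$. Put $\eta_k=1/T+\sqrt{G_k}$. We write $\mathbb E_k$ for expectation given $\xi^0,\dots,\xi^k$.

**Lemma 3 (One sampling interval).** *For large $T$, we have $G>0$, $E=G(1+O(T^{-2}))$, and $G_k\to0$ almost surely. Moreover,*

$$
\begin{aligned}
y_{k+1}&=R(\xi^k,\xi^{k+1})y_k+O(\eta_k),\\
T\log(G_{k+1}/G_k)&=-y_k^\top Q(\xi^k,\xi^{k+1})y_k+O(\eta_k),\\
\frac{zz^\top}{2E}(kT)&=P(\xi^k)^{1/2}y_ky_k^\top P(\xi^k)^{1/2}+O(\eta_k).
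\end{aligned}\tag{17}
$$

*Proof.* *Distance from equilibrium.* We have $0\le-\dot E\le CL\le CE$, so $E$ stays positive. By (7), the ratio $\ell=L/E$ satisfies

$$
\dot\ell\le-2\lambda\ell+CT^{-1}\sqrt\ell+C\ell^2,\qquad\ell(0)=0 .
$$

For large $T$, the right side is negative at $\ell=(C/\lambda T)^2$, so $\ell$ never exceeds this value. Hence

$$
|\omega|+|\zeta|=O(\sqrt E/T),\qquad E-G=O(E/T^2),\qquad\dot E=O(E/T^2).
$$

In particular, $E\asymp G\asymp G_k$ on $[kT,(k+1)T]$.

*Energy loss.* On this interval, $\dot\xi$ is constant and $O(1/T)$. Put $\nu=-N[\dot\xi]^\top Z$. By (9), we have $\dot N=O(1/T)$ and $\dot Z=O(\sqrt E/T)$. Therefore $\nu=O(\sqrt E/T)$ and $\dot\nu=O(\sqrt E/T^2)$. Equation (9) also gives

$$
\omega=\nu+\dot\zeta+O(\sqrt E/T^2),\qquad\dot G=\nu^\top N^{-1}\zeta .
$$

Expanding the swing equation about $(X,0)$ gives $N^{-1}\zeta=-M\dot\omega-\bar D\omega+O(E/T^2)$. Combining these relations,

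$$
\dot G=-\nu^\top\bar D\nu-\nu^\top\frac d{dt}(M\omega+\bar D\zeta)+O(E/T^3).
$$

After integration by parts over the interval, the middle term contributes $O(G_k/T^2)$. With $t=(k+\tau)T$ and $\Delta=[\xi^{k+1}-\xi^k]$, we obtain

$$
G_{k+1}-G_k=-\frac1T\int_0^1|\bar D^{1/2}N\Delta^\top Z|^2\,d\tau+O(G_k/T^2). \tag{18}
$$

*Decay.* The transition density is bounded below, and the covariance of $\mu$ is positive definite. So $\mathbb E_k|\Delta^\top Z(kT)|^2\ge cG_k$. Also $|dZ/d\tau|\le C\sqrt{G_k}$. Restricting the integral in (18) to a fixed short interval $[0,\tau_0]$ shows that its conditional mean is at least $c'G_k$ for a constant $c'>0$. For large $T$, it follows that
$$
\mathbb E_kG_{k+1}\le\big(1-c'/(2T)\big)G_k .
$$
Thus $\sum_kG_k$ has finite expectation, and $G_k\to0$ almost surely.

*Linearization.* Taylor expansion at $w=0$ gives

$$
\begin{aligned}
X&=-N_0[\xi]^\top w+O(|w|^2),& Z&=Pw+O(|w|^2),\\
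N&=N_0+O(|w|),& G&=\tfrac12w^\top Pw+O(|w|^3).
\end{aligned}
$$

Hence $dw/d\tau=-\Delta(X+\zeta)$ differs from (16) by $O(\eta_k\sqrt{G_k})$. Gronwall's inequality yields

$$
P^{1/2}w=\sqrt{2G_k}\,\big(R_\tau y_k+O(\eta_k)\big),\qquad 0\le\tau\le1 .
$$

Taking $\tau=1$ gives the first line of (17). Substitution in (18) gives the second. The third follows from $z=Z+[\xi]\zeta$. ∎

The next lemma combines the area law with the Poisson-equation method of stochastic approximation [12].

**Lemma 4 (Averaging).** *For every continuous symmetric matrix function $S(\xi,\xi')$ on $\Omega\times\Omega$, there is a constant $C_S$ such that, for large $T$, almost surely*

$$
\limsup_{K\to\infty}\Big|\frac1K\sum_{k<K}y_k^\top S(\xi^k,\xi^{k+1})y_k-\frac1m\mathbb E_\mu\operatorname{tr}S\Big|\le\frac{C_S}T .
$$

*Proof.* On symmetric matrix functions in $L^2(\mu)$, with the Frobenius inner product, define

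$$
(\mathcal T\Gamma)(\xi)=\mathbb E\big[R(\xi,\xi')^\top\Gamma(\xi')R(\xi,\xi')\,\big|\,\xi\big].
$$

This operator does not depend on $T$. Its kernel is continuous, so it is compact and its values are continuous functions. It is a contraction by Jensen's inequality and the invariance of $\mu$.

Suppose $\mathcal T\Gamma=\Gamma$. Then $\Gamma$ is continuous, and

$$
\mathbb E_\mu\|R^\top\Gamma(\xi')R-\Gamma(\xi)\|_F^2=2\|\Gamma\|^2-2\langle\Gamma,\mathcal T\Gamma\rangle=0 .
$$

Since the transition density is positive, $R^\top\Gamma(\xi')R=\Gamma(\xi)$ for all $\xi,\xi'\in\Omega$.

Take an interior point $\xi^\circ$ of $\Omega$. Then $\Gamma(\xi^\circ)$ commutes with the propagator around every small square at $\xi^\circ$. By Lemma 2, that propagator is

$$
I+\rho^2(N_0)_{i(\alpha)i(\beta)}\,P^{1/2}(\mathbf e_\beta\mathbf e_\alpha^\top-\mathbf e_\alpha\mathbf e_\beta^\top)P^{1/2}+O(\rho^3).
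$$

By (3), the coefficients of $\rho^2$ span all skew-symmetric matrices. A symmetric matrix that commutes with all of these is a multiple of $I$. Hence the fixed points of $\mathcal T$ are exactly the constant multiples of $I$.

A Hilbert space contraction and its adjoint have the same fixed points. Let $\bar S(\xi)=\mathbb E[S(\xi,\xi')\mid\xi]$ and $\Lambda_S=\frac1m\mathbb E_\mu\operatorname{tr}S$. Since $\bar S-\Lambda_SI$ is orthogonal to $I$, the Fredholm alternative gives a solution of

$$
\Gamma-\mathcal T\Gamma=\bar S-\Lambda_SI,
$$

and this solution is continuous. With $R^k=R(\xi^k,\xi^{k+1})$, the variables

$$
y_k^\top S(\xi^k,\xi^{k+1})y_k-\Lambda_S+(R^ky_k)^\top\Gamma(\xi^{k+1})R^ky_k-y_k^\top\Gamma(\xi^k)y_k
$$

are bounded martingale differences. Their averages therefore tend to zero almost surely. Replacing $R^ky_k$ by $y_{k+1}$ costs $O(\eta_k)$, and then the terms containing $\Gamma$ telescope. Since $\eta_k\to1/T$ almost surely, the lemma follows. ∎

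To complete the proof of Theorem 2, sum the second line of (17) and apply Lemma 4 with $S=Q$. This gives
$$
\limsup_{K\to\infty}\big|K^{-1}\log G_K+\Lambda/T\big|\le C/T^2 .
$$
Dividing by $T$ proves (14), because $E\asymp G_k$ on the $k$th interval. For (15), use the third line of (17) and apply Lemma 4 with $S=P^{1/2}S_0P^{1/2}$, where $S_0$ ranges over a basis of the symmetric matrices. ∎

## VI. Case Study

Both examples are computed by hand from the results above. They use $\theta^*=\theta^{\rm c}=0$, $B_{ij}=1$ on lines and $A_i=I$. Thus $U=\sum_{\rm lines}(1-\cos\theta_{ij})+\frac12|\theta|^2$.

### A. Small errors everywhere, large swings on one line

Consider a path of $n\ge2$ buses, with two nonconstant features per bus and $\xi_i^\circ=(1,1)$. Start from $\theta=\omega=0$ and

$$
\hat a_i-a_i=\sqrt{3/(2n)}\;(0,1,-1).
$$

Every bus initially predicts its load exactly, every line flow is zero, and every coefficient error is $O(n^{-1/2})$. Assumption 1 holds because $E_0=3/2<1+\pi^2/16\le\inf_{\partial\mathcal X}U$.

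Let $\theta_1=\pm\pi/4$ at the end bus, with all other angles zero. The function defining $\mathcal R$ then equals

$$
1-\tfrac{\sqrt2}2+\tfrac{\pi^2}{32}+\tfrac14\Big[\big(\tfrac{\sqrt2}2+\tfrac\pi4\big)^2+\tfrac12\Big]<1.29 .
$$

Apply Corollary 1 with any $\varepsilon<0.2$ and any envelopes that violate (6). Some admissible features make the flow on the first line exceed $0.7$ p.u. infinitely often in each direction, where $1$ p.u. is the largest flow the line can carry. The frequency deviation never exceeds $\varepsilon$. With constant features, nothing would move.

### B. A poorly excited bus learns with its neighbor

Consider two buses with one nonconstant feature each and $\bar D=dI$. Let the samples be independent across buses and time, and uniform on small centered intervals with variances $\sigma_1^2,\sigma_2^2>0$. Then

$$
N_0(0)=\tfrac13\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad
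\Lambda=\tfrac{10d}9(\sigma_1^2+\sigma_2^2)\big(1+O(\sigma_1^2+\sigma_2^2)\big).
$$

Averaging the dissipation with the direction of the error held fixed would give, to leading order, the matrix $\frac{20d}9\operatorname{diag}(\sigma_1^2,\sigma_2^2)$. Its smallest eigenvalue vanishes with $\sigma_2$. The true constant $\Lambda$ is the mean of the two eigenvalues, because the line carries the error of bus 2 to bus 1, where it is dissipated. The threshold $T_0$ depends on the variances, and we claim no uniformity as $\sigma_2\to0$.

## VII. Conclusion

Under the adaptive controller of [1], feature cycles move a lossless network along spheres of equilibria while leaving almost no trace in the frequency. Within the region of Assumption 1, one integral decides whether angles and estimates converge for all features with given envelopes. For slow nondegenerate Markov features, the same motion equalizes the coefficient errors and yields an explicit learning rate.

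Theorems 1(b) and 2 let the features vary in all $m$ directions. Features tied to a few shared weather variables, quantitative bounds on $T_0$, and inexact load models remain to be studied.
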